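\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B}
\newcommand{\g}{\mathfrak g}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Exact reachable sets of a hinged Euler--Bernoulli beam under a uniform or localized axial force, with application to the Kolmogorov $n$-width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the states that a hinged Euler--Bernoulli beam can reach when its only input is a scalar axial force of class $L^2$, with no bound on the norm.
If the force acts along the whole beam, we describe the reachable set exactly for every initial state of finite energy and every time $T>0$.
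If it acts on a proper segment, we describe exactly the set of states reached in some finite time, which may depend on the initial state and the target.
The second description involves a Banach space $X$ of modal amplitudes, the sum of $\ell^1$ and a weighted $\ell^2$ space.
Unless the segment is centered, any two nonzero states in $X$ can be joined by a trajectory, although no linearization of the system is exactly controllable in $X$.
As an application, we estimate the Kolmogorov $n$-widths of the sets reached from a nonzero state with controls in an $L^2$ ball.
They follow the ordered initial amplitudes for a uniform force, and they do not tend to zero for a localized one.
\end{abstract}

\noindent\textbf{Novelty statement.} The new results are:
\begin{itemize}
\item the exact reachable set of the Ball--Marsden--Slemrod beam in arbitrarily short time;
\item the exact set of states reachable in finite time under a localized force, for every position of the actuator;
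\item global exact controllability, in large time, in a nonreflexive state space for every proper segment that is not centered;
\item two-sided $n$-width estimates for the beam without smallness conditions on the time or the control bound.
\end{itemize}

\section{Introduction}

The reachable set of a control system tells us both what the input can achieve and how far the model can be reduced.
Zuyev, Feng, and Benner~\cite{ZFB} proposed to measure this set, for bilinear distributed-parameter systems, by its Kolmogorov $n$-width.
Their main example is a beam with a piezoactuator on a segment $[z_1,z_2]$. After rescaling length, time, and force, it reads
\begin{equation}\label{pde}
w_{tt}+w_{zzzz}=u(t)\,(\chi w_z)_z,\quad z\in(0,\pi),\qquad w=w_{zz}=0\ \text{ at } z=0,\pi,
\end{equation}
where $\chi$ is the indicator function of $[z_1,z_2]$ and $0\le z_1<z_2\le\pi$.
We call the force \emph{uniform} if $[z_1,z_2]=[0,\pi]$ and \emph{localized} otherwise. A localized force is \emph{centered} if $z_1+z_2=\pi$.

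The beam estimate in~\cite{ZFB} is restricted to the uniform force, requires a smallness condition, and does not tend to zero as $n\to\infty$.
Decay rates follow from the results of Cohen and DeVore~\cite{CD} and of Li and Zhang~\cite{LZ} on holomorphic maps, but only for compact sets of controls.
We approach the problem by finding the reachable sets themselves.

The uniform case is one of the original examples of Ball, Marsden, and Slemrod~\cite{BMS}.
They showed that a bounded control operator rules out exact controllability in the energy space.
They also obtained a local result for the modes normalized by their initial values, and approximate controllability in large time when all modes are initially excited.
Theorem~\ref{thmU} below is global and exact, and it holds in every time $T>0$.

For a localized force the control operator is unbounded, so the theory of~\cite{BMS,ZFB} does not apply.
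Known results on related models include local exact controllability of a clamped beam under a uniform force~\cite{B}, and controllability of a linear piezoactuator model under Diophantine conditions on the actuator position~\cite{T}.
Theorem~\ref{thmL} needs no such conditions, and its answer is of a different kind.
For example, let the force act on one half of the beam, and let the motion start from an eigenmode.
Then a nonzero state is reachable in finite time if and only if the energy amplitudes of its odd modes are in $\ell^2$ and those of its even modes are in $\ell^1$.

Section~\ref{sec2} collects the tools, including an arithmetic inequality that explains the appearance of $\ell^1$.
Section~\ref{sec3} establishes well-posedness and a constraint on all trajectories.
Sections~\ref{sec4} and~\ref{sec5} determine the reachable sets for the uniform and the localized force, respectively.
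The $n$-width estimates are derived in Section~\ref{sec6}.

\section{Notations and auxiliary results}\label{sec2}

Sequences are complex and indexed by $n\ge1$. We regard $H=\ell^2$ as a real Hilbert space with norm $\|\cdot\|$, and operators on it are real-linear.
The $j$th unit sequence is $\delta_j$, the projection onto the first $N$ coordinates is $P_N$, and $Q_N=I-P_N$.
As in~\cite{ZFB},
$$
d_n(S)_H=\inf_W\,\sup_{x\in S}\,\inf_{\xi\in W}\|x-\xi\|,
$$
where $W$ runs over affine subspaces of real dimension at most $n$.
Controls are real and are extended by zero outside their interval of definition. We put $\hat u(m)=\int u(t)e^{imt}dt$ and $[f(z)]=f(z_2)-f(z_1)$.

Let $|Z|_p$ denote the $p$-variation of a function $Z$ on an interval $J=[t_0,t_1]$. Clearly,
\begin{equation}\label{interp}
|Z|_q\le |Z|_p^{p/q}(\osc Z)^{1-p/q}\quad\text{for } q\ge p.
\end{equation}
We use three known facts.
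\begin{enumerate}
\item[(F1)] (Young's inequality~\cite[Ch.~1]{LCL}.) Let $Z$ take values in a Banach space and $L$ in its bounded operators. If both are continuous, $|L|_p,|Z|_q<\infty$, and $1/p+1/q>1$, then the Riemann--Stieltjes integral exists and
$\|\int_J L\,dZ-L(t_0)(Z(t_1)-Z(t_0))\|\le C_{p,q}|L|_p|Z|_q$.
\item[(F2)] (Variation embedding~\cite{FV}.) If $W=\sum_{m\in\mathbb Z}w_me^{imt}$ and $|J|\le2\pi$, then $|W|_{3/2}^2\le C\sum|m|^{4/3}|w_m|^2$.
\item[(F3)] (Ingham--Haraux theorem~\cite{H}.) The functions $1,e^{\pm in^2t}$, $n\ge1$, form a Riesz sequence in $L^2(J;\mathbb C)$ for every interval $J$ of positive length.
\end{enumerate}

\begin{lemma}\label{lemY}
Let $Z,\tilde Z$ be absolutely continuous matrix functions on $J$ with $|Z|_{3/2},|\tilde Z|_{3/2}\le R$. Let $dG=dZ\,G$, $d\tilde G=d\tilde Z\,\tilde G$, and $G(t_0)=\tilde G(t_0)=I$.
Then $\|G(t_1)-\tilde G(t_1)\|\le C_{R,q}|Z-\tilde Z|_q$ for $1\le q<3$.
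\end{lemma}

\begin{proof}
Split $J$ into at most $C_R$ intervals on which $|Z|_{3/2}$ and $|\tilde Z|_{3/2}$ are small. Applying (F1) on each of them bounds the supremum and the $3/2$-variation of $G$, $\tilde G$, and $\tilde G^{-1}$ in terms of $R$.
Now apply (F1) to $\tilde G^{-1}(t_1)G(t_1)-I=\int_J\tilde G^{-1}\,d(Z-\tilde Z)\,G$.
\end{proof}

The next lemma takes the place of the inverse function theorem.

\begin{lemma}\label{lemS}
Let $E$ be a Banach space of sequences whose closed unit ball $\B$ is compact for coordinatewise convergence.
If $F:\B\to E$ is continuous for this convergence and $\|F(\xi)-\xi\|_E\le\frac12$ on $\B$, then $F(\B)\supset\frac12\B$.
\end{lemma}

\begin{proof}
For $\eta\in\frac12\B$, the map $\xi\mapsto\eta+\xi-F(\xi)$ sends $\B$ into itself. It has a fixed point by the Schauder--Tychonoff theorem.
\end{proof}

\begin{lemma}\label{lemA}
For $y\in\ell^2$, $h\in\ell^2(\mathbb Z)$, $D\ge1$, and either sign,
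$$
\sum_{n,j\ge1,\ |n-j|\ge D}\frac{|y_j|\,|h(n^2\pm j^2)|}{|n-j|}\le CD^{-1/5}\|y\|\,\|h\|.
$$
\end{lemma}

\begin{proof}
By dyadic summation, it suffices to consider $n=j+k$ with $D\le|k|<2D$.
Put $M(m,j)=1$ if $m=(j+k)^2\pm j^2$ for such a $k$ with $j+k\ge1$, and $M(m,j)=0$ otherwise.
Since $m$ and $j$ determine $k$, the sum is at most $D^{-1}\|M\|\|y\|\|h\|$.
The number $\|M\|^2$ is bounded by the supremum of the row sums of $M^*M$. The $j$th row sum counts the admissible solutions $(k,k',j')$ of
$$
(j+k)^2\pm j^2=(j'+k')^2\pm j'^2 .
$$
Here $k$ and $k'$ determine $j'$, so we have to show that there are $O(D^{8/5})$ pairs $(k,k')$.

For the minus sign, $k'$ divides $k(2j+k)$. Thus $|k'|=ab$, where $a$ divides $k$ and $b$ divides $2j+k$.
One of $a,b$ is at least $\sqrt D$, so each factorization of $|k'|$ admits $O(\sqrt D)$ values of $k$.
By the divisor bound, each of the $O(D)$ values of $k'$ has $O(D^{1/10})$ factorizations.

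For the plus sign, $s^2+k^2=s'^2+k'^2$ with the positive integers $s=2j+k$ and $s'=2j'+k'$. Fix $k$.
If $s>4D^2$, then $|s^2-s'^2|<4D^2$ forces $s'=s$ and $k'=\pm k$.
Otherwise $s^2+k^2\le20D^4$, and this number has $O(D^{1/10})$ representations as a sum of two squares.
\end{proof}

\section{The endpoint map of the beam model}\label{sec3}

Write $w=\sum q_n(t)\varphi_n(z)$ with $\varphi_n=\sqrt{2/\pi}\sin nz$, and set $x_n=n^2q_n+i\dot q_n$. Then $\frac12\|x\|^2$ is the energy.
The weak form of~\eqref{pde} is the system considered in~\cite{ZFB}, written in complex notation:
\begin{equation}\label{sys}
\dot x_n=-in^2x_n-iu(t)\sum_{j}b_{nj}\re x_j,\qquad
b_{nj}=\frac nj\,c_{nj},\quad c_{nj}=\frac2\pi\int_{z_1}^{z_2}\cos nz\cos jz\,dz .
\end{equation}
Integration by parts gives
\begin{equation}\label{split}
b_{nj}=\frac{2}{\pi j}\,[\sin nz\cos jz]+\Pi_{nj},\qquad \Pi_{nj}=\int_{z_1}^{z_2}\varphi_n\varphi_j\,dz .
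\end{equation}
The matrix $\Pi$ is an orthogonal projection, and the first term represents point forces at the ends of the actuator. With
$$
\beta_n=|\sin nz_1|+|\sin nz_2|,\qquad \varkappa=\frac{z_2-z_1}{2\pi},
$$
we have
\begin{equation}\label{entries}
|b_{nj}-\Pi_{nj}|\le\frac{\beta_n}{j},\qquad |\Pi_{nj}|\le\frac{2}{|n-j|}\ \ (n\ne j),\qquad |\Pi_{nn}-2\varkappa|\le\frac1n .
\end{equation}

Each row of $b$ belongs to $\ell^2$. A solution is a function $x\in C([0,T];H)$ that satisfies every equation of~\eqref{sys} in integrated form.
We write $\R_T(x^0;K)$ for the set of its endpoints $x(T)$ when $x(0)=x^0$ and $u\in K$, and we omit $K$ when $K=L^2(0,T)$.

Let $(e^{tA}x)_n=e^{-in^2t}x_n$, so that $e^{2\pi A}=I$. We use the variable $y(t)=e^{-tA}x(t)=\Phi_t(u)x^0$, which is constant while $u=0$.
The final value of $\Phi_t(u)$ is denoted by $\Phi(u)$. Its first Volterra term is
\begin{equation}\label{Z}
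(Z_uy)_n=-\frac i2\sum_jb_{nj}\bigl(\hat u(n^2-j^2)\,y_j+\hat u(n^2+j^2)\,\bar y_j\bigr).
\end{equation}

\begin{lemma}\label{lemW}
For $x^0\in H$ and $u\in L^2(0,T)$, system~\eqref{sys} has a unique solution, and $\Phi_t(u)$ is invertible. If $\|u\|_{L^2}\le r$, then
\begin{equation}\label{holder}
\|\Phi_t(u)-\Phi_s(u)\|\le C|t-s|^{1/4}\|u\|_{L^2(s,t)},\qquad \|\Phi(u)-I-Z_u\|\le C\|u\|_{L^2}^2,
\end{equation}
where $C=C(T,r)$. If $u_k\to u$ weakly in $L^2$, then $\Phi(u_k)x^0\to\Phi(u)x^0$ coordinatewise.
\end{lemma}

\begin{proof}
On an interval $J\subset[0,T]$, the entries of the Gram matrix of the functions $e^{in^2t}$ are bounded by $\min\{|J|,2(n-k)^{-2}\}$. Its norm is therefore at most $C|J|^{1/2}$.
By~\eqref{split}, for $y\in C(J;H)$,
$$
\Bigl\|\Bigl(\int_Ju(t)e^{in^2t}\bigl(b\re e^{tA}y(t)\bigr)_n\,dt\Bigr)_n\Bigr\|\le C|J|^{1/4}\|u\|_{L^2(J)}\max_J\|y\| .
$$
Hence the integral equation for $y$ is a contraction on short intervals, in both directions of time. This gives existence, uniqueness, invertibility, and~\eqref{holder}.

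If $u_k\to u$ weakly, the solutions $y^k$ are bounded in $C^{1/4}([0,T];H)$. Every subsequence has a further subsequence that converges weakly in $H$, uniformly in $t$, to a function in this space.
Along it, each $(b\re e^{tA}y^k)_n$ converges uniformly. The limit thus solves the system with control $u$, and uniqueness completes the proof.
\end{proof}

For a localized force, define the Banach space
\begin{equation}\label{X}
X=\ell^1+\beta\ell^2\subset H,\qquad \|\xi\|_X=\inf\bigl\{\|\xi'\|_{\ell^1}+\|\xi''\|\ \big|\ \xi_n=\xi'_n+\beta_n\xi''_n\bigr\}.
\end{equation}
This norm is a monotone function of the moduli $|\xi_n|$, and $Q_N\xi\to0$ in $X$.
The closed unit ball of $X$ is coordinatewise compact, being the image of the compact set $\{\|\xi'\|_{\ell^1}+\|\xi''\|\le1\}$.

Let $\K$ be the space of bounded operators from $H$ to $X$ if the force is localized, and the space of Hilbert--Schmidt operators on $H$ if it is uniform.
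In both cases $\K$ is a Banach algebra, up to a constant factor in the norm.

\begin{theorem}\label{thmK}
Put $Z'_u=Z_u+i\varkappa\hat u(0)I$. For $\|u\|_{L^2(0,T)}\le r$,
\begin{equation}\label{Kest}
\|Z'_u\|_\K\le C\|u\|_{L^2},\qquad \|e^{i\varkappa\hat u(0)}\Phi(u)-I-Z'_u\|_\K\le C\|u\|^2_{L^2},\qquad C=C(T,r).
\end{equation}
\end{theorem}

\begin{proof}
We have $\|\hat u\|_{\ell^2(\mathbb Z)}\le C\|u\|_{L^2}$. For the uniform force, $b=I$ and $(Z'_uy)_n=-\frac i2\hat u(2n^2)\bar y_n$, which gives the first estimate.

For a localized force, we use~\eqref{entries}. The contribution of $b-\Pi$ to~\eqref{Z} is of the form $\beta\xi''$, where
\begin{equation}\label{point}
\|\xi''\|\le C\|u\|_{L^2}\sum_j|y_j|/j .
\end{equation}
The off-diagonal part of $\Pi$ contributes a sequence with $\ell^1$ norm at most $C\|u\|_{L^2}\|y\|$, by Lemma~\ref{lemA}.
The remaining terms of $(Z'_uy)_n$ are bounded by $(|\hat u(0)|/n+|\hat u(2n^2)|)|y_n|$ and satisfy the same $\ell^1$ estimate.

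For the second estimate, let $U(t)=\int_0^tu$ and $Z'(t)=Z'_{u1_{[0,t]}}$. Coordinatewise,
$$
e^{i\varkappa U(T)}\Phi(u)-I=\int_0^Te^{i\varkappa U(t)}\,dZ'(t)\,\Phi_t(u).
$$
The first estimate, applied on subintervals, gives $|Z'|_2\le C\|u\|_{L^2}$ in $\K$.
By~\eqref{holder} and H\"older's inequality, the operators $Y\mapsto e^{i\varkappa U(t)}Y\Phi_t(u)$ on $\K$ have $4/3$-variation at most $C\|u\|_{L^2}$.
Since $\frac12+\frac34>1$, (F1) applies.
\end{proof}

\section{Reachable sets for the uniform force}\label{sec4}

Here $\varkappa=\frac12$ and the modes decouple:
\begin{equation}\label{unif}
\ddot q_n+n^2(n^2+u)q_n=0,\qquad \dot y_n=-\tfrac i2u\,\bigl(y_n+e^{2in^2t}\bar y_n\bigr).
\end{equation}
Thus $\Phi(u)$ consists of real-linear maps $G_n(u):\mathbb C\to\mathbb C$ of determinant one. In particular, $\|G_n^{-1}\|=\|G_n\|$.

The time-one map of $\dot y=\gamma\bar y$ is
$$
S_\gamma y=y\cosh|\gamma|+\bar y\,\frac{\gamma}{|\gamma|}\sinh|\gamma|,\qquad S_0=I .
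$$
If $p\ne0$ and $\re\zeta>0$, the equation $S_\gamma p=\zeta p$ has a solution with $\cosh|\gamma|=(1+|\zeta|^2)/(2\re\zeta)$. Taking cube roots, we obtain the following property:
\begin{enumerate}
\item[(S)] any two numbers with moduli in $[1/R,R]$ are related by a product of three maps $S_\gamma$ with $|\gamma|\le C(R)$.
\end{enumerate}

The local result below goes back to~\cite{BMS}. We need it with a radius independent of the initial state.

\begin{lemma}\label{lemloc}
For every interval $J$ and $r>0$, there is $c>0$ with the following property. If all $p_n\ne0$ and $\|\xi\|\le c$, then $G_n(u)p_n=(1+\xi_n)p_n$ for all $n$, for some $u\in L^2(J)$ with $\|u\|_{L^2}\le r$.
\end{lemma}

\begin{proof}
By (F3), there is a linear map $\xi\mapsto v_\xi\in L^2(J)$, bounded independently of $p$, such that $\hat v_\xi(0)=0$ and $-\frac i2\hat v_\xi(2n^2)\bar p_n=\xi_np_n$.
By~\eqref{Kest}, the map $F(\xi)_n=\varepsilon^{-1}(G_n(\varepsilon v_\xi)p_n-p_n)/p_n$ differs from the identity by $O(\varepsilon)$ on the unit ball of $\ell^2$.
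Apply Lemmas~\ref{lemW} and~\ref{lemS} with small $\varepsilon$.
\end{proof}

A large positive $u$ raises all frequencies and separates them, so that any finite number of modes can be steered quickly.
The main point of the next lemma is that the effect on the other modes is bounded independently of $N$.

\begin{lemma}\label{lemT}
Let $J$ be an interval, and let $|p_n|,|p'_n|\in[1/R,R]$ for all $n$. There is $C_1=C_1(R,|J|)$ such that, for every $N$ and $\varepsilon>0$, some $u\in L^2(J)$ satisfies
$$
\hat u(0)\in4\pi\mathbb Z,\qquad |G_n(u)p_n-p'_n|\le\varepsilon\ \ (n\le N),\qquad \sup_n\|G_n(u)\|\le C_1 .
$$
\end{lemma}

\begin{proof}
\emph{An adiabatic estimate.} For $u\ge0$, put $\Omega=n\sqrt{n^2+u}$ and $\psi_n=n(\Omega^{1/2}q_n+i\Omega^{-1/2}\dot q_n)$. Note that $\psi_n=x_n$ when $u=0$.
Where $u$ is smooth, we have, with $\eta=\dot\Omega/\Omega^2$,
$$
\dot\psi_n=-i\Omega\psi_n+\tfrac12\eta\Omega\bar\psi_n,\qquad
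\frac d{dt}\Bigl(|\psi_n|^2+\tfrac12\eta\im\psi_n^2\Bigr)=\tfrac12\dot\eta\im\psi_n^2 .
$$
By Gronwall's inequality, $|\psi_n|$ changes by a factor of at most $\sqrt{3e}<3$ on any interval where
\begin{equation}\label{adia}
|\eta|\le1,\qquad\int|\dot\eta|\,dt\le1 .
\end{equation}

\emph{Switching on and off.} Divide $J$ into five intervals of length $\tau$, and let $\alpha$ be large.
On the first interval take $u=\min\{\alpha,s^{-2}\}$, where $s$ is the distance to its right end. On the last one take the mirror image.
The jump between $0$ and $\tau^{-2}$ changes $|\psi_n|$ by a factor of at most $(1+\tau^{-2})^{1/4}$.
Where $u=s^{-2}$, the function $|\eta|=n^{-1}(1+n^2s^2)^{-3/2}$ is monotone, so~\eqref{adia} holds.
Let $\psi_n^\alpha$ be the variable $\psi_n$ formed with the constant $u=\alpha$.
The transitions between $y_n$ and $\psi^\alpha_n$ over the outer intervals, and their inverses, are then bounded uniformly in $n$ and $\alpha$.

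\emph{Steering.} On the three inner intervals take $u=\alpha+\sqrt\alpha\,\nu(t)$. Put $\omega_n=n\sqrt{n^2+\alpha}$ and $\rho_n=\sqrt\alpha\,n^2/\omega_n$. Then $\phi_n=e^{i\omega_nt}\psi_n^\alpha$ satisfies
$$
\dot\phi_n=-\tfrac i2\rho_n\nu\,\bigl(\phi_n+e^{2i\omega_nt}\bar\phi_n\bigr).
$$
By (S), the transition of $\phi_n$ required for $n\le N$ is a product of three maps $S_{\gamma_n}$, with $|\gamma_n|\le C(R,\tau)$. We assign one of them to each inner interval, and set $\gamma_n=0$ for $n>N$.
On that interval, choose
$$
\nu(t)=\frac4\tau\re\sum_{j\le N}\frac{i\gamma_j}{\rho_j}e^{-2i\omega_jt}-\bar\nu,
$$
where the constant $\bar\nu=O(\alpha^{-1/2})$ makes the mean zero.
Fix $n$ and let $\alpha\to\infty$. Then $\rho_j\to j$, and the frequencies $\omega_j$, $\omega_n+\omega_j$, and $|\omega_n-\omega_j|$ for $j\ne n$ tend to infinity.
Apart from $\gamma_n\bar\phi_n/\tau$, all terms of the equation have bounded coefficients whose primitives tend to zero uniformly.
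By Lemma~\ref{lemY} and~\eqref{interp}, the propagator is $S_{\gamma_n}+o(1)$.

\emph{Uniformity in $n$.} On the inner intervals, $u/\alpha\to1$, $|\dot u|\le C_N\alpha$, and $|\ddot u|\le C_N\alpha^{3/2}$.
Since $\eta=\dot u/(2n(n^2+u)^{3/2})$, we get $|\eta|+|\dot\eta|\le C_N/n$.
Hence~\eqref{adia} holds for $n\ge N_1$, where $N_1$ does not depend on $\alpha$. For these $n$ and large $\alpha$, each inner propagator has norm at most $4$.
The finitely many $n<N_1$ are covered by the preceding step.

Finally, $\hat u(0)=3\tau\alpha+4\sqrt\alpha-2/\tau$ belongs to $4\pi\mathbb Z$ for arbitrarily large $\alpha$.
\end{proof}

The bounded errors left in the higher modes can be removed one dyadic block at a time.

\begin{lemma}\label{lemB}
Let $M\ge2$, $|\gamma_n|\le R$, and $\gamma_n=0$ for $n\notin[M,2M)$. On any interval $J$ of length $\tau=M^{-1/100}$, there is a control $u$ such that
$$
\Bigl(\sum_n\|G_n(u)-S_{\gamma_n}\|^2\Bigr)^{1/2}\le C(R)\,M^{-1/50}.
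$$
\end{lemma}

\begin{proof}
Take $u=\frac4\tau\re\sum_ji\gamma_je^{-2ij^2t}-\bar u$ on $J=[t_0,t_0+\tau]$, where the constant $\bar u=O(\tau^{-2}M^{-1})$ makes the mean zero. Put
$$
U(t)=\int_{t_0}^tu\,ds,\qquad W_n(t)=-\frac i2\int_{t_0}^tue^{2in^2s}ds-\gamma_n\frac{t-t_0}\tau .
$$
Equation~\eqref{unif} becomes $dy_n=-\frac i2y_n\,dU+\bar y_n\,dW_n+\tau^{-1}\gamma_n\bar y_n\,dt$.

The contribution of $\bar u$ to $W_n$ has total variation at most $|\bar u|$ and oscillation at most $|\bar u|/n^2$.
Up to a constant, the rest of $W_n$ is a trigonometric polynomial with distinct nonzero frequencies $m=2(n^2\pm j^2)$, $M\le j<2M$, and coefficients $O(\tau^{-1}|m|^{-1})$.
We have $|n^2-j^2|\ge M|n-j|$, and also $|n^2-j^2|\ge n^2/2$ for $n\ge4M$. Summing the coefficients and using (F2), we obtain
$$
\osc W_n\le C\tau^{-2}\frac{\ln M}{M}\min\{1,M/n\}^2,\qquad |W_n|_{3/2}\le C\tau^{-2}M^{-1/6}.
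$$
For $q=30/11<3$, inequality~\eqref{interp} now gives
$$
|W_n|_q\le C\tau^{-2}M^{-0.54}\min\{1,M/n\}^{0.9}.
$$
The same three bounds, without the minimum, hold for $U$.

We apply Lemma~\ref{lemY}. For $n\in[M,2M)$, we compare with the equation $\dot y=\gamma_n\bar y/\tau$.
For all other $n$, we compare with $dy=-\frac i2y\,dU$, whose propagator over $J$ is the identity.
The resulting errors have $\ell^2$ norm at most $C\tau^{-2}M^{-0.04}=CM^{-1/50}$.
\end{proof}

\begin{theorem}\label{thmU}
Let the force be uniform. For every $x^0\in H$ and every $T>0$,
$$
\R_T(x^0)=\Bigl\{\bigl(e^{i\theta-in^2T}\zeta_nx^0_n\bigr)_n\ \Big|\ \theta\in\mathbb R,\ \ \zeta_n\in\mathbb C\setminus\{0\},\ \ \sum_n|\zeta_n-1|^2<\infty\Bigr\}.
$$
\end{theorem}

\begin{proof}
The inclusion ``$\subset$'' follows from Theorem~\ref{thmK} and the invertibility of $G_n$.

For the converse, write $x_n^0=|x^0_n|p_n$ with $|p_n|=1$. We have to steer $p_n$ to $p'_n=e^{i\theta}\zeta_np_n$ for all $n$ at once. Divide $[0,T]$ into four equal intervals.

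On the first interval, apply a constant control with $\hat u(0)=-2\theta$. By Theorem~\ref{thmK}, the new sequence differs from $p'$ by an element of $\ell^2$. The moduli of both sequences are bounded above and away from zero.

On the second interval, apply Lemma~\ref{lemT} with large $N$ and $\varepsilon=1/N$. The resulting sequence $\tilde p$ has moduli in $[1/R,R]$, with $R$ independent of $N$.
Since the integral of this control lies in $4\pi\mathbb Z$, Theorem~\ref{thmK} shows that $\tilde p-p'\in\ell^2$. Choose $k_1$ such that $\sum_{n\ge2^{k_1}N}|\tilde p_n-p'_n|^2\le1/N$.

On the third interval, treat the blocks with $M=2^kN$, $0\le k<k_1$, in succession. For each block, apply Lemma~\ref{lemB} three times, with the parameters that take $\tilde p_n$ to $p'_n$ according to (S).
This takes time $O(N^{-1/100})$, uniformly in $k_1$, and we set $u=0$ for the rest of the interval.
For each $n$, at most three of the intended factors $S_{\gamma_n}$ differ from the identity, and they are bounded in terms of $R$.
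The error in the $n$th product is therefore at most a constant times the sum of the errors in its factors.
By Minkowski's inequality, we arrive within $O(N^{-1/50})$ of $p'$ in $\ell^2$.

For large $N$, Lemma~\ref{lemloc} removes the remaining error on the fourth interval.
\end{proof}

\section{Reachable sets for a localized force}\label{sec5}

Throughout this section the force is localized. We put $\Delta=2$ if it is centered and $\Delta=1$ otherwise.
A \emph{class} is a residue class of mode numbers modulo $\Delta$. It is \emph{active} for $x$ if $x_n\neq0$ for some $n$ in it.
An endpoint $z_i$ is \emph{interior} if $0<z_i<\pi$.

\subsection{Couplings and the Lie algebra}

\begin{lemma}\label{lemC}
\begin{enumerate}
\item[1)] $\beta_n+\beta_{n+\Delta}\ge\beta_\Delta>0$, and $c_{n,n+\Delta}$ and $\Pi_{n,n+\Delta}$ have a nonzero limit as $n\to\infty$.
\item[2)] In the graph with edges $\{n,j\}$ such that $c_{nj}\ne0$, every vertex has infinitely many neighbors, and the connected components are the classes.
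\item[3)] There are $N_0\ge2$ and $c>0$ such that each $n>N_0$ has a neighbor $j(n)\le N_0$ with $|b_{n,j(n)}|\ge c\beta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The inequality follows from $|\sin(a-a')|\le|\sin a|+|\sin a'|$. Both limits equal $[\sin\Delta z]/(\pi\Delta)$.
Here $[\sin z]\ne0$ unless $z_1+z_2=\pi$, and in the centered case $[\sin2z]=-2\sin2z_1\ne0$. This also gives $\beta_\Delta>0$.

2) If $j$ had finitely many neighbors, then $\chi(z)\cos jz$ would be a nonzero trigonometric polynomial vanishing on an interval. Together with part~1), this shows that each class is connected. In the centered case, $c_{nj}=0$ for odd $n-j$ by symmetry.

3) Let $V_n$ be the vector formed by the pairs $(\cos nz_i,\,n\sin nz_i)$ for the interior endpoints. Then
\begin{equation}\label{wronski}
\tfrac\pi2(n^2-j^2)c_{nj}=[\,n\sin nz\cos jz-j\cos nz\sin jz\,]=\sigma(V_n,V_j),
\end{equation}
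where $\sigma$ is a nondegenerate skew form on $\mathbb R^2$ or $\mathbb R^4$.
The coordinates of $V_n$ are linearly independent as functions of $n$, so some $V_1,\dots,V_{N_0}$ span the whole space.
Hence $\max_{j\le N_0}|\sigma(V_n,V_j)|\ge c|V_n|>0$, and it remains to note that $|V_n|\ge n\beta_n/2$.
\end{proof}

By part~2) and the invertibility of $\Phi_t$, the active classes do not change along a trajectory.

Let $\g$ be the real Lie algebra generated by the operators $Z_v$, where $v$ is a trigonometric polynomial on $[0,2\pi]$ with zero mean.
Each of them involves only finitely many modes, because $n^2\pm j^2=m$ has finitely many solutions for $m\neq0$.
For a finite set $\Lambda$ of modes, let $\mathfrak{sp}(\Lambda)$ be the algebra of linear Hamiltonian vector fields in the variables $a_n=y_n/n$, $n\in\Lambda$.

\begin{lemma}\label{lemg}
If $\Lambda$ is a finite subset of a class, then $\mathfrak{sp}(\Lambda)\subset\g$.
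\end{lemma}

\begin{proof}
By~\eqref{Z}, $Z_v$ is the vector field $\dot a_n=-i\,\partial h/\partial\bar a_n$ with
$$
h=\sum_{n,j}c_{nj}\int_0^{2\pi}v(t)\re(a_ne^{-in^2t})\re(a_je^{-ij^2t})\,dt .
$$
Put $a_{-n}=\bar a_n$ and $\lambda_{\pm n}=\pm n^2$. The complexification $\g_{\mathbb C}$ is then generated, under the Poisson bracket, by the polynomials
$$
h_m=\sum_{\lambda_n+\lambda_j=m}c_{|n||j|}\,a_na_j,\qquad m\in\mathbb Z\setminus\{0\}.
$$
We have $h_{\pm2}=c_{11}a_{\pm1}^2$ with $c_{11}>0$, so $\mathfrak{sp}(\{1\})\subset\g$.

Suppose that $\mathfrak{sp}(\Lambda)\subset\g$, $j\in\Lambda$, $n\notin\Lambda$, and $c_{nj}\ne0$.
The bracket with $a_ja_{-j}$ acts diagonally on monomials, with eigenvalue proportional to the degree in $a_j$ minus the degree in $a_{-j}$.
Thus $\g_{\mathbb C}$ contains the part of $h_{j^2\pm n^2}$ for which this difference is one, namely $2c_{nj}a_ja_{\pm n}$.
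Brackets with $a_{-j}a_l$ give all $a_la_{\pm n}$ with $|l|\in\Lambda$.
Brackets of $a_ja_{\pm n}$ with $a_{-j}a_{\pm n}$, for all four choices of signs, then give the quadratic monomials in $a_n,a_{-n}$.
Hence $\mathfrak{sp}(\Lambda\cup\{n\})\subset\g$.

By connectedness, this proves the lemma for the class of $1$.
In the centered case, $h_8=c_{22}a_2^2+2c_{31}a_3a_{-1}$, and the last term is already in $\g_{\mathbb C}$. Together with $h_{-8}$, this starts the induction for the even class.
\end{proof}

\subsection{Local exact controllability in $X$}

Fix a nonempty collection of classes, and consider only states supported on them.
Let $x^*$ be the sum of the $\delta_j$ with $j\le N_0$ in these classes. Let $\B$ be the closed unit ball of the corresponding subspace of $X$, with the coordinatewise topology.

We call a bounded family $Y:\B\to\K$ \emph{realizable} if, for every $t\in\mathbb R$ and $\varepsilon>0$, there are $k\in\mathbb N$ and a weakly continuous map $\xi\mapsto u_\xi\in L^2(0,2\pi k)$ such that
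$$
\sup_{\xi\in\B}\|\Phi(u_\xi)-\exp tY(\xi)\|_\K\le\varepsilon .
$$

\begin{lemma}\label{lemR}
The realizable families form a real Lie algebra. It contains $\xi\mapsto Z_{v_\xi}$ whenever $v_\xi\in L^2(0,2\pi)$ has zero mean and is weakly continuous in $\xi$. It also contains $\lambda(\xi)Y$ for all $Y\in\g$ and continuous $\lambda:\B\to\mathbb R$.
\end{lemma}

\begin{proof}
Since $e^{2\pi A}=I$, concatenating controls of duration in $2\pi\mathbb N$ multiplies the operators $\Phi$.
The family $v_\xi$ is bounded, so~\eqref{Kest} gives $\Phi(tv_\xi/k)=I+tZ_{v_\xi}/k+O(k^{-2})$ in $\K$. Its $k$th power tends to $\exp tZ_{v_\xi}$ uniformly in $\xi$.
Sums and brackets are realizable because the limits
$$
e^{t(Y+Y')}=\lim_k\bigl(e^{tY/k}e^{tY'/k}\bigr)^k,\qquad
e^{t[Y,Y']}=\lim_k\bigl(e^{tY/k}e^{Y'/k}e^{-tY/k}e^{-Y'/k}\bigr)^{k^2}
$$
are uniform on bounded subsets of a Banach algebra. For the last claim, put the factor $\lambda(\xi)$ into one generator of each iterated bracket.
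\end{proof}

The following lemma is the main step. A mode with small $\beta_n$ is reached at second order: we excite the mode $n+\Delta$ and transfer part of its amplitude.
Each of these two actions has $\ell^2$ coefficients, and their products fill $\ell^1$.

\begin{lemma}\label{lemM}
There is a realizable family $Y$ such that $\|Y(\xi)x^*-\xi\|_X\le\frac14$ for all $\xi\in\B$.
\end{lemma}

\begin{proof}
Let $D>\Delta$ and $N\ge2N_0^2$ be large integers. The constants below do not depend on $D$ or $N$.

\emph{Step 1: low modes.} The symplectic algebra maps any nonzero vector onto the whole space.
By Lemma~\ref{lemg}, there is $Y_0(\xi)\in\g$, linear in $P_N\xi$, with $Y_0(\xi)x^*=P_N\xi$. This family is realizable.

\emph{Step 2: splitting the tail.} Call $n>N$ \emph{weak} if $\beta_n<\beta_\Delta/2$. We write $Q_N\xi=\xi'+\beta\xi''$ as follows.
For weak $n$, let $\xi'_n$ have the argument of $\xi_n$ and modulus $\max\{|\xi_n|-\beta_n^2,0\}$. For other $n$, let $\xi'_n=0$. Put $\xi_n''=0$ if $\beta_n=0$ or $n\le N$.
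If $\xi=a+\beta a'$ with $\|a\|_{\ell^1}+\|a'\|\le1$, then for weak $n$,
$$
|\xi'_n|\le|a_n|+\tfrac14|a'_n|^2,\qquad |\xi''_n|^2\le2|a_n|+2|a'_n|^2 .
$$
The second inequality uses $|\xi''_n|=\min\{|\xi_n|/\beta_n,\beta_n\}$ when $\beta_n>0$.
Hence $\|\xi'\|_{\ell^1}\le1$ and $\|\xi''\|\le C$. Both sequences are coordinatewise continuous in $\xi$.

\emph{Step 3: direct excitation.} Let $f=\beta f'$, where $f'$ is supported on $n>N$, bounded in $\ell^2$, and coordinatewise continuous in $\xi$.
For $j\le N_0$, define a real $v\in L^2(0,2\pi)$ by
$$
\hat v(n^2-j^2)=2if_n/b_{nj}\quad\text{for } n>N \text{ with } j(n)=j,
$$
all other coefficients at nonnegative integers being zero. By Lemma~\ref{lemC}, $v$ is bounded and weakly continuous in $\xi$.
Since $N\ge2N_0^2$, the equation $|k^2\pm j^2|=n^2-j^2$ holds only for $k=n$ with the minus sign.
So the part of $Z_v$ in row and column $j$ is the complex-linear operator
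$$
E_{j,f}\,y=\sum_{n>N,\ j(n)=j}\Bigl(f_ny_j\,\delta_n-\frac{j^2}{n^2}\bar f_ny_n\,\delta_j\Bigr).
$$
The rest of $Z_v$ commutes with $R_j:y\mapsto iy_j\delta_j$, and direct computation gives $E_{j,f}=-[R_j,[R_j,Z_v]]$.
As $R_j\in\g$, the family $E_f=\sum_{j\le N_0}E_{j,f}$ is realizable. Moreover,
\begin{equation}\label{Ef}
E_fx^*=f,\qquad \|E_fy\|_X\le CN^{-2}\|f\|\|y\|\quad\text{if } P_{N_0}y=0 .
\end{equation}

\emph{Step 4: separating resonances.} Put $\mu_n=(n+\Delta)^2-n^2$. For distinct weak $n,n'$, draw an arrow from $n$ to $n'$ if
\begin{equation}\label{res}
\mu_{n'}=|k^2\pm(n+\Delta)^2|\quad\text{for some } k\ge1 \text{ with } |k-n-\Delta|<D .
\end{equation}
At most $4D$ arrows leave each vertex. By the theorem of de Bruijn and Erd\H os~\cite{dBE}, such a graph has a partition into $8D+1$ sets $\Lambda_l$, none of which contains both ends of an arrow.
For $n'=n$ large, relation~\eqref{res} holds only for $k=n$ with the minus sign. Indeed, the only other candidate is $k^2=(n+2\Delta)^2-2\Delta^2$, which is not a square.

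\emph{Step 5: transfer.} For each $l$, define a sequence $f^l$ and a real control $v^l\in L^2(0,2\pi)$ by
$$
f^l_{n+\Delta}=|\xi'_n|^{1/2},\qquad \hat v^l(-\mu_n)=\frac{2i\,\xi'_n}{\Pi_{n,n+\Delta}\,|\xi'_n|^{1/2}},\qquad n\in\Lambda_l,
$$
with $0/0=0$. All other entries of $f^l$, and all other coefficients of $v^l$ at nonpositive integers, are zero.
These coefficients are continuous in $\xi$. By part~1) of Lemma~\ref{lemC}, $\beta_{n+\Delta}>\beta_\Delta/2$ for weak $n$, so Step~3 applies to $f^l$. The same lemma gives
\begin{equation}\label{prod}
\|f^l\|^2+\|v^l\|_{L^2}^2\le C\sum_{n\in\Lambda_l}|\xi'_n| .
\end{equation}

We compute $Z_{v^l}f^l$ from~\eqref{Z}. By Step~4, the entries $\Pi_{kj}$ with $|k-j|<D$ contribute exactly $\sum_{n\in\Lambda_l}\xi'_n\delta_n$.
By Lemma~\ref{lemA}, the other entries of $\Pi$ contribute at most $CD^{-1/5}\|f^l\|\|v^l\|_{L^2}$ in $\ell^1$.
By~\eqref{point}, the matrix $b-\Pi$ contributes at most $CN^{-1/2}\|f^l\|\|v^l\|_{L^2}$ in $X$.

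Also, $P_{N_0}Z_{v^l}x^*=0$, because $\mu_n>2N_0^2$. Thus~\eqref{Ef} bounds the last term in
$$
[Z_{v^l},E_{f^l}]x^*=Z_{v^l}f^l-E_{f^l}Z_{v^l}x^* .
$$
Summing over $l$ with the help of~\eqref{prod}, we find that the realizable family
$$
Y(\xi)=Y_0(\xi)+E_{\beta\xi''}+\sum_l\,[Z_{v^l},E_{f^l}]
$$
satisfies $\|Y(\xi)x^*-\xi\|_X\le C(D^{-1/5}+N^{-1/2})$.
\end{proof}

\begin{lemma}\label{lemE}
There are $\delta>0$ and $k\in\mathbb N$ such that $x'\in\R_{2\pi k}(x)$ whenever $x,x'$ are supported on the chosen classes, $\|x-x^*\|<\delta$, and $\|x'-x\|_X<\delta$.
\end{lemma}

\begin{proof}
Take $Y$ from Lemma~\ref{lemM} and let $\varepsilon>0$. Choosing first a small $t>0$ and then the controls $u_\xi$, we get $\|t^{-1}(\Phi(u_\xi)-I)-Y(\xi)\|_\K\le\varepsilon$ on $\B$.
The map $F(\xi)=t^{-1}(\Phi(u_\xi)x-x)$ is coordinatewise continuous by Lemma~\ref{lemW}, and
$$
\|F(\xi)-\xi\|_X\le\tfrac14+\varepsilon\|x\|+\delta\sup_\B\|Y\|_\K\le\tfrac12
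$$
for small $\varepsilon$ and $\delta$. We may assume that $\delta\le t/2$, and Lemma~\ref{lemS} applies.
\end{proof}

\subsection{The global result}

\begin{theorem}\label{thmL}
Let the force be localized, and let $X$ be given by~\eqref{X}. For every $x^0\in H$ and $T>0$,
$$
\bigcup_{k\ge0}\R_{T+2\pi k}(x^0)=\bigl\{x^1=e^{i\theta}e^{TA}x^0+\xi\ \big|\ \theta\in\mathbb R,\ \xi\in X,\ x^1\text{ and }x^0\text{ have the same active classes}\bigr\}.
$$
\end{theorem}

\begin{proof}
The inclusion ``$\subset$'' follows from Theorem~\ref{thmK} and the conservation of active classes.

Conversely, let $x^0\ne0$, and let $x^1$ belong to the right-hand side. A constant control on $[0,T]$ with $\varkappa\hat u(0)=-\theta$ leads to a state $x$ with $x^1-x\in X$.
We restart the clock and take $x^*$ and $\delta$ for the active classes of $x$.
Choose $N\ge N_0$ so large that $P_Nx$ and $P_Nx^1$ are nonzero on each of these classes, and
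$$
\|Q_Nx\|<\delta,\qquad\|Q_N(x^1-x)\|_X<\delta .
$$

The real symplectic group is connected and acts transitively on nonzero vectors.
By Lemma~\ref{lemg}, there are products $\Gamma,\Gamma'$ of exponentials of elements of $\g$, acting only on the first $N$ modes, such that
$$
\Gamma x=x^*+Q_Nx,\qquad \Gamma'^{-1}x^1=x^*+Q_Nx^1 .
$$
By Lemma~\ref{lemR}, we can approximate $\Gamma$ and $\Gamma'$ in the norm of $\K$ by $\Phi(u)$ and $\Phi(u')$, where both controls last a multiple of $2\pi$.
Inversion is continuous in $I+\K$. For sufficiently good approximations, the states $\Phi(u)x$ and $\Phi(u')^{-1}x^1$ therefore satisfy the hypotheses of Lemma~\ref{lemE}.
Applying $u$, then the control from that lemma, and then $u'$, we reach $x^1$.
\end{proof}

\noindent\emph{Corollary of Theorem~\ref{thmL}:}
Let the force be localized and not centered. Then $X\setminus\{0\}$ is invariant under all $L^2$ controls. For any $x^0,x^1\in X\setminus\{0\}$, there is $T^*$ such that $x^1\in\R_T(x^0)$ for all $T\ge T^*$.

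\begin{proof}
Invariance is contained in the theorem. The hypotheses of Lemma~\ref{lemE} are open conditions, so the above proof, with $x=x^0$, shows that the interiors in $X$ of the increasing sets $\R_{2\pi k}(x^0)$ cover $X\setminus\{0\}$.
One of them contains the compact curve $\{e^{-tA}x^1\mid t\in\mathbb R\}$, and the motion can be completed with $u=0$.
\end{proof}

\begin{remark}\rm
The space $X$ contains $\ell^1$, and hence all states $(w,w_t)\in H^3\times H^1_0$ with $w=w_{zz}=0$ at the ends.
For $[z_1,z_2]=[0,\pi/2]$, we have $\beta_n=1$ for odd $n$ and $\beta_n=0$ for even $n$, which is the example from the introduction.

For any actuator position, Dirichlet's approximation theorem gives an infinite set of modes on which $\sum\beta_n^2\le1$. On sequences supported there, the norm of $X$ is the $\ell^1$ norm.
Consequently, $X\ne H$ and $X$ is not reflexive. No bounded linear operator maps $L^2(0,T)$ onto $X$, so the linear test fails in $X$ along every trajectory.
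\end{remark}

\section{Application to the Kolmogorov $n$-width}\label{sec6}

Fix arbitrary $T,r>0$, and let $K_s=\{u\mid\|u\|_{H^s(0,T)}\le r\}$. Thus $K_0$ is a ball in $L^2$, and it is classical that $d_n(K_s)_{L^2}\asymp n^{-s}$.

\begin{theorem}\label{thmWU}
Let the force be uniform, and let $a_n^*$ be the $n$th largest of the numbers $|x^0_j|$. There are $c,C>0$, depending only on $T$ and $r$, such that
$$
c\,a^*_{n+1}\le d_{2n}(\R_T(x^0;K_0))_H\le C\,a^*_n\quad\text{for all } x^0\in H,\ n\ge1 .
$$
\end{theorem}

\begin{proof}
By Theorem~\ref{thmK}, every endpoint has coordinates $e^{i\theta-ij^2T}(1+\xi_j)x_j^0$ with $\|\xi\|\le C$.
For the upper bound, use the complex span of $e^{TA}x^0$ and the $n-1$ modes with the largest amplitudes.
By Lemma~\ref{lemloc}, the reachable set contains a ball of radius $ca^*_{n+1}$ and real dimension $2n+2$, which gives the lower bound.
\end{proof}

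For a localized force, let $\Sigma$ be the set of $j$ such that $\cos jz_i\ne0$ at some interior endpoint. These are the modes with nonzero slope there.

\begin{theorem}\label{thmWL}
Let the force be localized.
\begin{enumerate}
\item[1)] For every $x^0\in H\setminus\{0\}$, we have $\inf_nd_n(\R_T(x^0;K_0))_H>0$.
\item[2)] If $x^0$ has finitely many nonzero modes, at least one of them in $\Sigma$, and $0<s<1/4$, then
$$
d_n(\R_T(x^0;K_s))_H\asymp n^{-2s}\asymp d_n(K_s)^2_{L^2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $p\in H$, put $g_k(t)=(b\re e^{tA}p)_k$, so that $(Z_vp)_k=-i\int vg_ke^{ik^2t}dt$.
Let $w$ be the free motion starting at $p$. By~\eqref{split}, $g_k=[\varphi_k(z)w_z(t,z)]+o(1)$ in $L^2(J)$ as $k\to\infty$. Hence
\begin{equation}\label{mean}
\lim_{m\to\infty}\frac1m\sum_{m\le k<2m}\|g_k\|^2_{L^2(J)}=\frac1\pi\sum_{z_i\ \mathrm{interior}}\|w_z(\cdot,z_i)\|^2_{L^2(J)} .
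\end{equation}
By (F3), this limit is positive if $p_j\ne0$ for some $j\in\Sigma$.

Part~1): suppose that the widths tend to zero. Then the reachable set is relatively compact.
Let $t_0<T$, and let $p=y(t_0)$ be reached by a control of norm less than $r$.
On the unit ball of $L^2(t_0,T)$, the map $v\mapsto Z_vp$ is the uniform limit of the compact maps $\varepsilon^{-1}(\Phi(\varepsilon v)p-p)$, by~\eqref{holder}. It is therefore compact, and $\|g_k\|_{L^2(t_0,T)}\to0$.
By~\eqref{mean}, all modes in $\Sigma$ vanish along all such trajectories.

Taking constant controls that tend to zero in~\eqref{sys}, we get $(b\re e^{tA}x^0)_k=0$ on $(0,T)$ for $k\in\Sigma$.
Choose $j$ with $x_j^0\ne0$. Then $j\notin\Sigma$, and (F3) gives $c_{kj}=0$ for $k\in\Sigma$.
By~\eqref{wronski}, $c_{kj}=0$ also for $k\notin\Sigma$, $k\ne j$. So $j$ has no neighbors, contrary to Lemma~\ref{lemC}.

Part~2), upper bound: the curve $t\mapsto(e^{-ij^2t}/j)_j$ is of class $C^{1/4}$ in $\ell^2$. Together with~\eqref{holder}, this bounds the slopes $w_z(\cdot,z_i)$ of the controlled motions in $C^{1/4}$.
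As $s<1/4$, the functions $1_{[0,t]}\,u\,w_z(\cdot,z_i)$ are bounded in $H^s(\mathbb R)$.
The point-force term in the integral equation for $y$ consists of their Fourier coefficients at $n^2$, with bounded factors. It is thus bounded in the norm $(\sum n^{4s}|y_n|^2)^{1/2}$.
The operator $\Pi$ is bounded in this norm, because $\chi$ is a multiplier of $H^{2s}$ for $2s<1/2$.
Summing the Volterra series of the term with $\Pi$, we see that $x(T)$ is bounded in the same norm. Hence $\|Q_nx(T)\|\le Cn^{-2s}$.

Part~2), lower bound: take $p=x^0$ and $J=[0,T]$. The functions $g_k$ are bounded in $C^1$.
By~\eqref{mean}, for large $m$ there are at least $cm$ indices $k\in[m,2m)$ with $\|g_k\|_{L^2}\ge c$. Consider $v=\sum\alpha_kg_k(t)\cos k^2t$, with real $\alpha_k$ and $k$ among these indices.
Integration by parts shows that the Gram matrix of the functions $g_k\cos k^2t$ is $\operatorname{diag}(\frac12\|g_k\|_{L^2}^2)+O(m^{-1}\ln m)$ in operator norm. The same holds with sines.
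Since $\re\bigl(i(Z_vx^0)_k\bigr)=\int vg_k\cos k^2t\,dt$, it follows that
$$
\|Z_vx^0\|\ge c|\alpha|,\qquad \|v\|_{L^2}\le C|\alpha|,\qquad\|v\|_{H^1}\le Cm^2|\alpha| .
$$
By interpolation, $v\in K_s$ when $|\alpha|\le cm^{-2s}$.
The linear terms $Z_vx^0$ then cover a ball of radius $cm^{-2s}$ and dimension at least $cm$, while the nonlinear remainder is $O(m^{-4s})$ by~\eqref{holder}.
It remains to take $m$ equal to a large multiple of $n$.
\end{proof}

\section{Conclusions and future work}

For $L^2$ controls, Theorems~\ref{thmU} and~\ref{thmL} identify all states reachable in finite time by the beam model of~\cite{ZFB}, for every initial state and every actuator position.
They also show that the uniform force is exceptional. It is the only case in which the sets reached from a nonzero state with controls in an $L^2$ ball are relatively compact.
For a localized force, uniform approximation by finite-dimensional linear varieties requires more than an $L^2$ bound on the input.

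Several ingredients come from earlier work.
Resonant averaging and Lie algebras of finitely many modes are familiar in quantum control~\cite{BCS}, and Nersesyan~\cite{N} combined approximate and local controllability to obtain global exact results.
Exact bilinear controllability is usually proved by linearization in a suitable Sobolev space~\cite{B,BL}, and higher-order terms have been used to recover finitely many missing directions~\cite{CC}.
In Lemma~\ref{lemM}, the quadratic term supplies infinitely many directions and determines the state space itself.

We have not estimated the control time for a localized force. In particular, we do not know whether the union over $k$ in Theorem~\ref{thmL} can be omitted.
The order of the widths in Theorem~\ref{thmWL} for $s\ge1/4$ also remains to be found.

\begin{thebibliography}{99}

\bibitem{ZFB} A.~Zuyev, L.~Feng, and P.~Benner, ``Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems,'' arXiv:2403.06029, 2024.

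\bibitem{CD} A.~Cohen and R.~DeVore, ``Kolmogorov widths under holomorphic mappings,'' \emph{IMA J. Numer. Anal.}, vol.~36, pp.~1--12, 2016.

\bibitem{LZ} Y.~Li and G.~Zhang, ``Nearly optimal Kolmogorov widths under holomorphic mappings,'' arXiv:2608.05581, 2026.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M.~Slemrod, ``Controllability for distributed bilinear systems,'' \emph{SIAM J. Control Optim.}, vol.~20, pp.~575--597, 1982.

\bibitem{B} K.~Beauchard, ``Local controllability of a one-dimensional beam equation,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~1219--1273, 2008.

\bibitem{T} M.~Tucsnak, ``Regularity and exact controllability for a beam with piezoelectric actuator,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~922--930, 1996.

\bibitem{LCL} T.~Lyons, M.~Caruana, and T.~L\'evy, \emph{Differential Equations Driven by Rough Paths}, Lecture Notes in Math., vol.~1908. Springer, 2007.

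\bibitem{FV} P.~Friz and N.~Victoir, ``A variation embedding theorem and applications,'' \emph{J. Funct. Anal.}, vol.~239, pp.~631--637, 2006.

\bibitem{H} A.~Haraux, ``S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire,'' \emph{J. Math. Pures Appl.}, vol.~68, pp.~457--465, 1989.

\bibitem{dBE} N.~G. de Bruijn and P.~Erd\H os, ``A colour problem for infinite graphs and a problem in the theory of relations,'' \emph{Indag. Math.}, vol.~13, pp.~371--373, 1951.

\bibitem{BCS} U.~Boscain, M.~Caponigro, and M.~Sigalotti, ``Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum,'' \emph{J. Differential Equations}, vol.~256, pp.~3524--3551, 2014.

\bibitem{N} V.~Nersesyan, ``Global approximate controllability for Schr\"odinger equation in higher Sobolev norms and applications,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~27, pp.~901--915, 2010.

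\bibitem{BL} K.~Beauchard and C.~Laurent, ``Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control,'' \emph{J. Math. Pures Appl.}, vol.~94, pp.~520--554, 2010.

\bibitem{CC} J.-M. Coron and E.~Cr\'epeau, ``Exact boundary controllability of a nonlinear KdV equation with critical lengths,'' \emph{J. Eur. Math. Soc.}, vol.~6, pp.~367--398, 2004.

\end{thebibliography}

\end{document}
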